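# A Peng-Type Minimum Principle and a Two-Spike Test for a Class of Control Problems with an Almost Sure State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spike variations are applied to stochastic control problems with a scalar state constraint that must hold almost surely at all times. The control enters the diffusion, and its set of values may be nonconvex or discrete. The coefficients are smooth and bounded, and the constraint set is viable. Examples show that Peng's principle can then fail with its usual second adjoint, and even with every second adjoint. We restore it, with adjoints computed along a feedback, for two classes of controls with arbitrary contact sets. In the first class, the constrained coordinate carries no noise and a feedback preserves its velocity. If an inward control leaves the diffusion unchanged, the principle is equivalent to a test with two spikes at stopping times. In the second class, the constrained coordinate may carry controlled noise, and its coefficients can be adjusted in both directions near the boundary. At contact times, the principle then covers the control values that produce no noise in this coordinate.

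**Keywords:** stochastic optimal control; almost sure state constraint; spike variation; necessary optimality conditions

## 1. Introduction

For deterministic systems, the minimum principle with pathwise state constraints is classical [1–3]. For stochastic systems with a nonconvex control set and controlled diffusion, the basic result is Peng's principle [4,5], which involves a second, matrix-valued adjoint. Stochastic principles with state constraints fall into two groups. In the first, the constraints are imposed on expectations [4,6,7]. In the second they hold almost surely, and the results rely on convex perturbations. Terminal constraints are treated in this way in [8]. Pathwise constraints are treated in [9], where conditions of Fritz John type are derived and the case of a nonconvex control set is left open. Other work on almost sure constraints proceeds through the value function [10,11]. The difficulty with spikes is one of scale. A spike of length $\varepsilon$ in the diffusion displaces the state by about $\sqrt\varepsilon$, with a random sign. The constraint must then be restored on almost every path, while the cost is needed to within $o(\varepsilon)$.

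Our starting point is the deterministic approach of Korytowski and Szymkat [12]. They compute the adjoint along a feedback that holds the constraint function constant, and they test optimality with a pair of spikes. Our first purpose is to obtain Peng's inequality under an almost sure constraint by means of such a feedback. This is done for *verifiable* controls under an inward condition (Theorem 2) and for *regular* controls (Theorem 3). In the stochastic setting the feedback changes the result, since the inequality with the usual second adjoint is false (Section 6). For general controls there may be no valid second adjoint at all (Section 8). Our second purpose is to prove that, under the assumptions of Theorem 2, two spikes at stopping times detect every failure of the principle. No assumption is made on the number or the type of contacts with the boundary.

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. The state equation is

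$$dx(t)=f(t,x(t),u(t))\,dt+\sigma(t,x(t),u(t))\,dW(t),\quad t\in[0,T],\quad x(0)=x_0\in R^n. \tag{1}$$

The controls are progressive processes with values in a separable metric space $U$. The coefficients may be random. They are progressive, continuous in the state and the control, and *smooth* in the state. Here smooth means of class $C^3$, with the function and its derivatives bounded uniformly in all arguments. We write $f_n$ and $\sigma_n$ for the last rows of $f$ and $\sigma$, and $e$ for the last unit vector. The abbreviation a.e. refers to $dt\times d\mathbb P$.

The constraint is

$$z(t):=x_n(t)\le 0\quad\text{for all }t\in[0,T],\text{ almost surely}, \tag{2}$$

with $z(0)\le0$. A constraint $g(x(t))\le0$, where $g$ has bounded continuous derivatives of orders one to five, takes this form when $g(x)$ is appended to the state. The cost is

$$Q(u)=\mathbb E\,q(x(T)),$$

where $q\in C^3$ has bounded derivatives of orders one to three. A control is *admissible* if it satisfies (2), and *optimal* if it minimizes $Q$ among admissible controls. Its *contact set* is the random set $\Theta=\{t:z(t)=0\}$.

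We assume throughout that the constraint is *viable*: a control that satisfies (2) up to a stopping time can be changed after that time into an admissible control. This holds if some feedback with Lipschitz closed-loop coefficients leaves the half-space invariant. It is the counterpart of relatively complete recourse [13], and it enters only through Lemma 2.

The constraint has *index one* if $\sigma_n\equiv0$. In that case we call an admissible control $u$, with trajectory $x$, *verifiable* if there are $r>0$ and a progressively measurable feedback $w(t,\xi)\in U$ such that

(i) $w(t,x(t))=u(t)$,

(ii) $F(t,\xi)=f(t,\xi,w(t,\xi))$ and $\Sigma(t,\xi)=\sigma(t,\xi,w(t,\xi))$ are smooth in $\xi$,

(iii) the velocity of the constrained coordinate is preserved:

$$F_n(t,\xi)=F_n(t,x(t))\quad\text{for }|\xi-x(t)|\le r. \tag{3}$$

If $f_n$ does not depend on the state, as in storage problems, every admissible control is verifiable with $w=u(t)$. The term comes from [12], although the definition differs (see Section 9).

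## 2. The Spike Control Variation and Trajectory Variation

In Sections 2–5 the constraint has index one and $u$ is verifiable. Denote

$$\Delta f(t,v)=f(t,x(t),v)-f(t,x(t),u(t)),$$

and define $\Delta\sigma(t,v)$ in the same way.

A *spike variation of size* $\varepsilon\in\,]0,1]$ consists of a control $v$ and a progressive set $S$ with $\int_0^T1_S\,dt\le\varepsilon$ almost surely. The varied control $u'$ equals $v(t)$ on $S$ and $w(t,x'(t))$ elsewhere, where $x'$ is the resulting trajectory. Put $y=x'-x$ and $y^*=\max_t|y(t)|$.

**Lemma 1.** *There are constants $C_p$ and $L>0$, independent of the variation, such that*

$$\mathbb E(y^*)^p\le C_p\,\varepsilon^{p/2},\qquad p\ge2, \tag{4}$$

*and, on the event $\{y^*\le r\}$,*

$$\Big|y_n(t)-\int_0^t1_S\,\Delta f_n(s,v(s))\,ds\Big|\le Ly^*\int_0^t1_S\,ds,\qquad t\in[0,T]. \tag{5}$$

**Proof.** The drift and diffusion of $y$ are bounded by $C(|y|+1_S)$. The Burkholder–Davis–Gundy and Gronwall inequalities give (4). On $\{y^*\le r\}$ we have $\dot y_n=0$ outside $S$, by (3). On $S$, the difference $\dot y_n-\Delta f_n$ is at most $L|y|$ in absolute value. □

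For any control $u'$, let $V(u')$ be the probability that its trajectory violates the constraint. The next lemma needs neither index one nor verifiability.

**Lemma 2.** *There is a constant $C$ such that for every control $u'$ some admissible control $u''$ satisfies*

$$|Q(u'')-Q(u')|\le C\,V(u'). \tag{6}$$

**Proof.** Let $\tau=\inf\{t:x_n'(t)>0\}\wedge T$, so that $\mathbb P(\tau<T)=V(u')$. Use viability to change $u'$ after $\tau$. The two trajectories agree up to $\tau$, and the coefficients are bounded. Hence $\mathbb E[\,|x''(T)-x'(T)|\mid\mathcal F_\tau]\le C1_{\{\tau<T\}}$. Since $q$ is Lipschitz, (6) follows. □

We call $u$ *stationary* if

$$\liminf_{j\to\infty}\frac{Q(u^j)-Q(u)}{\varepsilon_j}\ge0$$

for every sequence of spike variations $u^j$ of sizes $\varepsilon_j\to0$ with $V(u^j)=o(\varepsilon_j)$. By Lemma 2, a nonstationary control can be improved by an admissible one. Thus an optimal control is stationary.

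## 3. The Adjoint Processes and the Integral Necessary Optimality Condition

Define the pre-Hamiltonian

$$H(t,\xi,v,\psi,k)=\psi^{\mathsf T}f(t,\xi,v)+\operatorname{tr}\big(k^{\mathsf T}\sigma(t,\xi,v)\big).$$

Let $A$ and $B^j$ be the Jacobian matrices of $F$ and of the columns $\Sigma^j$, evaluated at $x(t)$. The *adjoint equations* are

$$-d\psi=\Big(A^{\mathsf T}\psi+\sum_jB^{j\mathsf T}k^j\Big)dt-k\,dW,\qquad\psi(T)=\partial q(x(T)), \tag{7}$$

$$-dP=\Big(A^{\mathsf T}P+PA+\sum_j\big(B^{j\mathsf T}PB^j+B^{j\mathsf T}K^j+K^jB^j\big)+\Gamma\Big)dt-\sum_jK^jdW^j, \tag{8}$$

with $P(T)=\partial^2q(x(T))$. Here $k^j$ are the columns of $k$, and $\Gamma(t)$ is the Hessian at $x(t)$ of

$$\xi\mapsto H(t,\xi,w(t,\xi),\psi(t),k(t)).$$

These equations contain no multiplier. Being linear backward equations with bounded coefficients, they have unique adapted solutions with $\sup|\psi|,\sup|P|\in L^2(\Omega)$ and $k,K\in L^2(dt\times d\mathbb P)$ [5]. The matrices $P$ and $K^j$ are symmetric. The standard estimate $|\psi(t)|^2\le C\,\mathbb E[|\psi(T)|^2\mid\mathcal F_t]$ shows that $\psi$ is bounded. We fix progressive versions and put

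$$\Delta\mathcal H(t,v)=\psi^{\mathsf T}\Delta f+\operatorname{tr}(k^{\mathsf T}\Delta\sigma)+\tfrac12\operatorname{tr}(\Delta\sigma^{\mathsf T}P\,\Delta\sigma). \tag{9}$$

The following lemma is Peng's expansion [4] for the closed-loop system. We give a proof because uniformity over random sets is needed.

**Lemma 3.** *Uniformly over spike variations of size $\varepsilon$,*

$$Q(u')-Q(u)=\mathbb E\int_0^T1_S\,\Delta\mathcal H(t,v(t))\,dt+o(\varepsilon). \tag{10}$$

**Proof.** Write $dy=b\,dt+\sum_js^jdW^j$ and $R=|y|^3+1_S|y|$. By Taylor's formula,

$$b=Ay+\tfrac12\partial^2F[y,y]+1_S\Delta f+O(R),\qquad s^j=B^jy+\tfrac12\partial^2\Sigma^j[y,y]+1_S\Delta\sigma^j+O(R).$$

Also, both $b-Ay-1_S\Delta f$ and $s^j-B^jy-1_S\Delta\sigma^j$ are $O(\min(|y|,|y|^2)+1_S|y|)$.

Put $N=1+|k|+|P|+\sum_j|K^j|$. Itô's formula, (7) and (8) give

$$\mathbb E\,\psi(T)^{\mathsf T}y(T)=\mathbb E\int_0^T\Big(\tfrac12y^{\mathsf T}\Gamma y+1_S\big(\psi^{\mathsf T}\Delta f+\operatorname{tr}(k^{\mathsf T}\Delta\sigma)\big)+O(NR)\Big)dt,$$

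$$\mathbb E\,y(T)^{\mathsf T}P(T)y(T)=\mathbb E\int_0^T\Big(-y^{\mathsf T}\Gamma y+1_S\operatorname{tr}(\Delta\sigma^{\mathsf T}P\Delta\sigma)+O(NR)\Big)dt.$$

The stochastic integrals are martingales because $y^*$ has all moments. The first left-hand side plus half of the second equals $Q(u')-Q(u)+O(\varepsilon^{3/2})$. Finally, (4) and the Cauchy–Schwarz inequality yield

$$\mathbb E\int_0^TNR\,dt\le C\varepsilon^{3/2}+C\varepsilon\Big(\mathbb E\int_0^T1_SN^2dt\Big)^{1/2}.$$

This is $o(\varepsilon)$ uniformly, since $N^2$ is integrable and $S$ has product measure at most $\varepsilon$. □

A *direction* is a finite family $D=(\theta_i,v_i)$, where the $v_i$ are controls and the $\theta_i\ge0$ are progressive processes with finitely many values. For $\kappa\ge0$ define

$$c(D)=\mathbb E\int_0^T\sum_i\theta_i\,\Delta\mathcal H(t,v_i)\,dt,\qquad Y_\kappa(t)=z(t)+\int_0^t\sum_i\theta_i\big(\Delta f_n(s,v_i)+\kappa\big)ds. \tag{11}$$

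The direction is *feasible* if, for some $\kappa>0$, almost surely $Y_\kappa\le0$ on $[0,T]$. Such a direction can be realized by fast switching, with the inward spikes placed first as in [12].

**Lemma 4.** *Let $D$ be feasible with constant $\kappa$. There is an $M$ such that, for every sufficiently small $\varepsilon>0$, some spike variation $(S,v)$ of size $M\varepsilon$ satisfies*

$$z(t)+\int_0^t1_S\big(\Delta f_n(s,v(s))+\tfrac12\kappa\big)ds\le0,\qquad t\in[0,T], \tag{12}$$

*and $\big|\mathbb E\int_0^T1_S\Delta\mathcal H(t,v(t))\,dt-\varepsilon c(D)\big|\le\varepsilon^2$.*

**Proof.** Partition $[0,T]\times\Omega$ into finitely many progressive sets $G$, on each of which the $\theta_i$ are constant and there are constants $m_i$ with

$$\Delta f_n(t,v_i)+\tfrac12\kappa\le m_i\le\Delta f_n(t,v_i)+\kappa.$$

Fix $G$. Divide $[0,1[$ into intervals $I_i$ of lengths $\varepsilon\theta_i$ and a remaining interval $I_0$, with $m_0=0$. Arrange all these intervals in order of increasing $m_i$. Let $m$ be the $1$-periodic function equal to $m_i$ on $I_i$. It is nondecreasing on $[0,1[$, so

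$$\int_0^sm\le s\int_0^1m=s\,\varepsilon\sum_i\theta_im_i,\qquad s\ge0.$$

Let $t_G(t)=\int_0^t1_G\,ds$, and let $j$ be a large integer. At a point of $G$, apply $v_i$ if the fractional part of $jt_G(t)$ lies in $I_i$, $i\ne0$. Doing so for every $G$ defines disjoint progressive sets $S_i$, their union $S$, and a control $v$. Changing the variable to $t_G$, we get

$$\int_0^t1_{S\cap G}\big(\Delta f_n(s,v)+\tfrac12\kappa\big)ds\le\varepsilon\,t_G(t)\sum_i\theta_im_i\le\varepsilon\int_0^t1_G\sum_i\theta_i\big(\Delta f_n(s,v_i)+\kappa\big)ds.$$

After summation over $G$, the left-hand side of (12) is at most $(1-\varepsilon)z+\varepsilon Y_\kappa\le0$.

The same change of variable gives $\big|\int_0^t(1_{S_i}-\varepsilon\theta_i)\,ds\big|\le C/j$. This bounds the size for large $j$. It also shows that $1_{S_i}\to\varepsilon\theta_i$ weakly in $L^2(0,T)$ on every path as $j\to\infty$. The last assertion follows for large $j$ by dominated convergence. □

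We obtain a necessary condition that requires no inward control.

**Theorem 1.** *Assume that the verifiable control $u$ is stationary, for instance optimal. Then $c(D)\ge0$ for every feasible direction $D$.*

**Proof.** Take the variation of Lemma 4. By (5) and (12), it satisfies the constraint on the event $\{y^*\le\min(r,\kappa/(2L))\}$. Thus $V(u')=O(\varepsilon^2)$, by (4) with $p=4$. Lemma 3 gives $Q(u')-Q(u)=\varepsilon c(D)+o(\varepsilon)$, and stationarity implies $c(D)\ge0$. □

If $c(D)<0$ for a feasible $D$, Lemmas 4 and 2 construct an admissible control with a lower cost.

## 4. The Two-Spike Condition

A *spike* is a triple $(\tau,v,a)$ consisting of a stopping time $\tau\le T$, a control $v$, and an $\mathcal F_\tau$-measurable weight $a\ge0$. We require $a$ and $a\,\Delta\mathcal H(\tau,v(\tau))$ to be integrable. Almost surely on $\{a>0\}$, we also require that $\tau<T$ and that $\tau$ is a right Lebesgue point of $t\mapsto\Delta f_n(t,v(t))$ and $t\mapsto\Delta\mathcal H(t,v(t))$. The Lebesgue point requirement is automatic for right-continuous paths.

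We say that $u$ satisfies the *two-spike condition* if any two spikes with

$$\sum_{i=1}^2a_i\,\Delta f_n(\tau_i,v_i(\tau_i))\,1_{\{\tau_i<t\}}\le0\quad\text{for all }t\in\Theta,\text{ almost surely}, \tag{13}$$

also satisfy

$$\mathbb E\sum_{i=1}^2a_i\,\Delta\mathcal H(\tau_i,v_i(\tau_i))\ge0. \tag{14}$$

A general variation may change between inward and outward motion arbitrarily often, in a way that depends on the path. It can nevertheless be split into pairs of spikes without anticipating the future.

**Lemma 5.** *The two-spike condition implies that $c(D)\ge0$ for every feasible direction $D$.*

**Proof.** Let $(S,v)$ satisfy (12), and put $\gamma(t)=\Delta f_n(t,v(t))$ and $h(t)=\Delta\mathcal H(t,v(t))$. By Lemma 4, it suffices to prove that $\mathbb E\int_0^T1_Sh\,dt\ge0$.

Choose $\kappa'\in\,]0,\kappa/2]$ with $\gamma+\kappa'\ne0$ a.e. Only countably many values are excluded. The process

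$$\zeta(t)=\int_0^t1_S(\gamma+\kappa')\,ds$$

is adapted and Lipschitz, and $z+\zeta\le0$. Call $t\in\,]0,T[$ *good* if it belongs to $S$, is a Lebesgue point of $\gamma$ and $h$, and satisfies $\dot\zeta(t)=\gamma(t)+\kappa'\ne0$. Almost every point of $S$ is good, and $\dot\zeta=0$ at almost every other point.

For a measurable $\varphi\ge0$, the area formula [14] states that

$$\int_0^T\varphi\,|\dot\zeta|\,dt=\int_R\ \sum_{t:\,\zeta(t)=l}\varphi(t)\,dl. \tag{15}$$

For jointly measurable $\varphi$, the sum is measurable in $(\omega,l)$ for the completed product measure, by the measurable projection theorem. We may therefore take expectations. Apply (15) with $\varphi=1$, with the indicator of the points that are not good, and with $\varphi=(1+|h|)/|\dot\zeta|$ on the good points. For almost every $l$, it follows that the level set $\{\zeta=l\}$ is almost surely finite and consists of good points, and that

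$$\mathbb E\sum_{t:\,\zeta(t)=l}\frac{1+|h(t)|}{|\dot\zeta(t)|}<\infty.$$

Fix such an $l\ne0$. The successive visits $\tau_1,\tau_2,\dots$ of $\zeta$ to $l$ are stopping times. Put $a_i=1/|\gamma(\tau_i)+\kappa'|$. When the visits are exhausted, put $\tau_i=T$ and $a_i=0$. Each $(\tau_i,v,a_i)$ is a spike. At every visit,

$$a_i\gamma(\tau_i)\le\operatorname{sign}\dot\zeta(\tau_i).$$

These signs alternate, beginning with the sign of $l$.

Consider the spikes with indices $2i-1$ and $2i$. If $l<0$, their sum in (13) is nonpositive for all $t$. If $l>0$, it can be positive only for $t\in\,]\tau_{2i-1},\tau_{2i}]$. On this interval $\zeta\ge l$, so $z\le-l<0$. Thus (13) holds in both cases, and (14) follows. Summing over $i$, we obtain

$$\mathbb E\sum_{t:\,\zeta(t)=l}\frac{h(t)}{|\dot\zeta(t)|}\ge0.$$

Integrate in $l$ and apply (15) to the positive and negative parts. The result is $\mathbb E\int_0^T1_Sh\,dt\ge0$. □

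## 5. A Minimum Condition and Its Geometrical Interpretation

We say that the *inward condition* holds if there are $\delta>0$ and a control $\hat v$ such that

$$f_n(t,x(t),\hat v(t))\le-\delta,\qquad\Delta\sigma(t,\hat v(t))=0\qquad\text{a.e. on }\{z\ge-\delta\}. \tag{16}$$

Since $\psi$ is bounded, $\Delta\mathcal H(t,\hat v(t))\le C_0$ on that set, for some constant $C_0>0$.

A *multiplier* is a bounded, nonnegative, right-continuous supermartingale $\lambda$ with $\lambda(T)=0$, such that in the Doob–Meyer decomposition

$$d\lambda=-d\mu+\ell\,dW \tag{17}$$

the measure $\mu\ge0$ on $]0,T]$ is carried by $\Theta$. Its total mass is square integrable, and $\lambda(\tau)=\mathbb E[\mu(]\tau,T])\mid\mathcal F_\tau]$ at every stopping time [15].

**Lemma 6.** *Assume (16), and let $c(D)\ge0$ for all feasible directions. Then, with $\Lambda=2C_0/\delta$, every direction satisfies*

$$c(D)+\Lambda\,\mathbb E\max_tY_0(t)^+\ge0. \tag{18}$$

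**Proof.** If all $\theta_i$ are multiplied by $s\ge0$, the left-hand side is convex in $s$ and vanishes at $s=0$. It is therefore enough to treat a small multiple of $D$. We may assume that $|Y_\kappa-z|\le\delta$ and $|\dot Y_\kappa-\dot z|\le\delta/4$ for all $\kappa\in\,]0,\delta/4]$.

Fix such a $\kappa$. The process $Z(t)=\max_{s\le t}Y_\kappa(s)^+$ is adapted and uniformly Lipschitz, with $Z(0)=0$. A.e. on $\{\dot Z>0\}$ we have $Y_\kappa\ge0$ and $\dot Y_\kappa>0$. Hence $z\ge-\delta$ and $\dot z\ge-\delta/4$ there, and so

$$\Delta f_n(t,\hat v)+\kappa\le-\delta/2.$$

Add to $D$ the pair $(\hat\theta,\hat v)$ with $\hat\theta=\lceil2j\dot Z/\delta\rceil/j$, where $j$ is a positive integer. The new direction is feasible because $Y_\kappa-Z\le0$. Consequently,

$$0\le c(D)+\Lambda\,\mathbb EZ(T)+C_0T/j.$$

Let $j\to\infty$, and then $\kappa\to0$. □

**Theorem 2 (main result).** *Assume that the constraint has index one, the control $u$ is verifiable, and the inward condition (16) holds. The following statements are equivalent:*

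(i) *$u$ is stationary,*

(ii) *$c(D)\ge0$ for every feasible direction $D$,*

(iii) *$u$ satisfies the two-spike condition,*

(iv) *there is a multiplier $\lambda$ such that, a.e.,*

$$\Delta\mathcal H(t,v)+\lambda(t)\,\Delta f_n(t,v)\ge0\qquad\text{for all }v\in U. \tag{19}$$

*In particular, all four hold if $u$ is optimal.*

**Proof.** Theorem 1 and Lemma 5 show that each of (i) and (iii) implies (ii). We prove that (ii) implies (iv), and that (iv) implies (iii) and (i).

Assume (ii). Consider all random measures $\nu\ge0$ on $[0,T]$ of mass at most $\Lambda$, adapted or not. Identify $\nu$ with the pair $m_0=\nu([0,T])$, $m(t)=\nu(]t,T])$. These pairs are characterized by $\Lambda\ge m_0\ge m\ge0$ with $m$ nonincreasing. They form a closed, bounded, convex subset of $L^2(\Omega)\times L^2(dt\times d\mathbb P)$, which is therefore weakly compact. The function

$$\Phi(D,\nu)=c(D)+\mathbb E\int Y_0\,d\nu=c(D)+\mathbb E\Big[m_0z(0)+\int_0^Tm\dot Y_0\,dt\Big]$$

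is affine and weakly continuous in $(m_0,m)$. It is also affine and continuous in $(c(D),\dot Y_0)$. The latter pairs form a convex set, because directions can be scaled and joined.

For each $D$, the maximum of $\Phi$ over $\nu$ is the left-hand side of (18). By the minimax theorem [16], a single $\nu$ satisfies $\Phi(D,\nu)\ge0$ for all $D$. Taking $D=0$ gives $\mathbb E\int z\,d\nu=0$.

Let $\lambda$ be the optional projection of $m$. It is a bounded, nonnegative, right-continuous supermartingale with $\lambda(T)=0$. Its measure $\mu$ is the dual predictable projection of $\nu$ on $]0,T]$ [15]. As $z$ is predictable, $\mathbb E\int z\,d\mu=0$, so $\lambda$ is a multiplier. For $D=(1_G,v)$, with $G$ progressive and $v\in U$ constant, we get

$$\mathbb E\int_0^T1_G\big(\Delta\mathcal H(t,v)+\lambda\,\Delta f_n(t,v)\big)dt\ge0.$$

Separability of $U$ and continuity in $v$ give (19).

Assume now (iv), and let two spikes satisfy (13). Since $\lambda$ is right-continuous, (19) with $v=v_i(t)$ holds at the right Lebesgue point $\tau_i$ whenever $a_i>0$. The left-hand side of (14) is thus at least

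$$-\mathbb E\sum_ia_i\Delta f_n(\tau_i,v_i(\tau_i))\lambda(\tau_i)=-\mathbb E\int\sum_ia_i\Delta f_n(\tau_i,v_i(\tau_i))1_{\{\tau_i<t\}}\,d\mu(t)\ge0.$$

This proves (iii).

Finally, consider spike variations of sizes $\varepsilon\to0$ with $V(u')=o(\varepsilon)$, and put $\zeta(t)=\int_0^t1_S\Delta f_n(s,v)\,ds$. By (10) and (19),

$$Q(u')-Q(u)\ge-\mathbb E\int_0^T\lambda\dot\zeta\,dt+o(\varepsilon)=-\mathbb E\int\zeta\,d\mu+o(\varepsilon).$$

On the event where the constraint holds and $y^*\le r$, (5) gives $\zeta\le L\varepsilon y^*$ on $\Theta$. The complementary event has probability tending to zero, and $\zeta\le C\varepsilon$ always. By (4) and the square integrability of the mass of $\mu$, we have $\mathbb E\int\zeta\,d\mu\le o(\varepsilon)$. This proves (i). □

As in [12], consider the planar sets

$$C_t=\{(\Delta f_n(t,v),\Delta\mathcal H(t,v)):v\in U\}.$$

Condition (19) says that $C_t$ has a supporting line at the origin with slope $-\lambda(t)$. If $U$ is discrete, there may be many supporting lines. The two-spike condition holds exactly when their slopes can be selected to form a bounded submartingale that ends at zero and has drift only on the contact set.

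Put $\bar\psi=\psi+\lambda e$ and $\bar k=k+e\ell$. Then (19) takes the form of Peng's inequality,

$$H(t,x(t),v,\bar\psi,\bar k)-H(t,x(t),u(t),\bar\psi,\bar k)+\tfrac12\operatorname{tr}\big(\Delta\sigma^{\mathsf T}P\,\Delta\sigma\big)\ge0. \tag{20}$$

## 6. Example 1

We show that both the stopping times and the feedback are needed in Theorem 2. In all examples $d=1$ and $x_0=0$.

**Example 1a.** Let $T=5$, $U=\{-1,0,1\}$, $q(x)=x_1$, and

$$\dot x_1=p_1(t)u^--p_2(t)u^+,\qquad\dot x_2=u,\qquad p_2=\sin^2W,\quad p_1=\max(p_2,\tfrac12).$$

The control $u=0$ satisfies the assumptions of Theorem 2, with $\Theta=[0,T]$, $\Delta\mathcal H(t,-1)=p_1(t)$ and $\Delta\mathcal H(t,1)=-p_2(t)$. For deterministic times $t_1\le t_2$,

$$\mathbb E[p_2(t_2)\mid\mathcal F_{t_1}]=\tfrac12+\big(p_2(t_1)-\tfrac12\big)\exp(-2(t_2-t_1))\le p_1(t_1).$$

By (13), an outward spike must be preceded or accompanied by an inward spike of at least the same weight. Since $p_2\ge0$, all pairs at deterministic times satisfy (14), even with random weights and control values.

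Now take an inward spike at $0$ and, on $\{\tau<T\}$, an outward spike at the first time $\tau$ at which $|W|=\pi/2$. Give both the weight one. As $\mathbb E\tau=\pi^2/4<T/2$, the left-hand side of (14) is $\frac12-\mathbb P(\tau<T)<0$. Hence $u=0$ is not optimal.

**Example 1b.** Let $T=1$, $U=\{0,1\}\times[-2,2]$, $q(x)=x_2$, and

$$dx_1=u_1\,dW,\qquad\dot x_2=u_2^2-(3-t)(\sin x_1+u_2)-\tfrac13(1-t)u_1,\qquad\dot x_3=\sin x_1+u_2.$$

The value $u_2=-2$ gives viability and the inward condition. We first prove that $u=0$ is optimal. For any admissible control put $s=\sin x_1$ and $N=3-t+2s\ge0$. Since $u_2^2=(\dot z-s)^2\ge s^2-2s\dot z$,

$$Q(u)\ge\mathbb E\int_0^1\big(s^2-\tfrac13(1-t)u_1\big)dt-\mathbb E\int_0^1N\,dz.$$

The drift of $N$ is $-1-su_1\le0$, and $z\le0$. Integration by parts gives $\mathbb E\int_0^1N\,dz\le0$. Itô's formula for $(1-t)s^2$ gives

$$\mathbb E\int_0^1(1-t)u_1\,dt=\mathbb E\int_0^1\big(1+2(1-t)u_1\big)s^2dt\le3\,\mathbb E\int_0^1s^2dt.$$

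Thus $Q(u)\ge0=Q(0)$.

The control $u=0$ is verifiable with $w=(0,-\sin\xi_1)$. We find $\psi=\operatorname{col}(0,1,0)$, $k=0$ and $P_{11}=2(1-t)$. With $\lambda=3-t$ on $[0,1[$, condition (19) is the true inequality $v_2^2+\frac23(1-t)v_1\ge0$.

The direct transcription of Peng's principle would use a cost multiplier $\lambda_0\ge0$, the equation

$$-d\bar\psi=\partial_\xi H(t,x,u,\bar\psi,\bar k)\,dt+e\,d\mu-\bar k\,dW,\qquad\bar\psi(T)=\lambda_0\,\partial q(x(T)), \tag{21}$$

and the second adjoint equation with all derivatives taken at fixed control. Here $\bar\psi_2=\lambda_0$. Inequality (20) with $v_1=0$ forces $\bar\psi_3=\lambda_0(3-t)$ a.e. Then $H$ does not depend on the state, so $\bar\psi_1$, $\bar k_1$ and the second adjoint vanish. For $v=(1,0)$, (20) becomes $-\frac13\lambda_0(1-t)\ge0$. Hence $\lambda_0=0$ and $\mu=0$ on $]0,1]$. The usual form of the principle therefore fails at this optimal control.

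## 7. The Regular Case

We now allow $\sigma_n\ne0$, and require a feedback only near the boundary. For an admissible control $u$, write $dz=\alpha\,dt+\beta\,dW$, where $\alpha=f_n(t,x,u)$ and $\beta=\sigma_n(t,x,u)$.

We call $u$ *regular* if there are $\delta\in\,]0,1[$ and a feedback $w(t,\xi,\eta,a)\in U$, with real parameters $\eta$ and $a$, having the following properties. The functions $f(t,\xi,w)$ and $\sigma(t,\xi,w)$ are smooth in $(\xi,\eta,a)$. Whenever $z(t)\ge-\delta$, we have $w(t,x(t),0,0)=u(t)$ and

$$f_n(t,\xi,w)=(1+\eta)\alpha+a,\qquad\sigma_n(t,\xi,w)=(1+\eta)\beta\qquad\text{for }|\xi-x(t)|,|\eta|,|a|\le\delta. \tag{22}$$

This is a stochastic form of the regularity assumption in [1,3]. For example, let $U\subset R^m$, and let $f$ and $\sigma$ be jointly smooth in the state and the control. Suppose that near the boundary some coordinates of $u(t)$ can move in a ball of fixed radius without leaving $U$. If the derivative of $(f_n,\sigma_n)$ in these coordinates has a uniformly bounded right inverse, the implicit function theorem and a cut-off provide $w$. For index one, only the derivative of $f_n$ is needed.

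The idea is to keep the constrained coordinate in the form $(1+\eta)z+\zeta$. The factor $1+\eta$ absorbs displacements of order $\sqrt\varepsilon$, and $\zeta$ carries no noise. Consider the auxiliary system

$$d\xi=f(t,\xi,v')\,dt+\sigma(t,\xi,v')\,dW,\qquad d\eta=\phi\,dt+\rho\,dW,\qquad d\zeta=\gamma\,dt, \tag{23}$$

with initial state $(x_0,0,0)$, cost $\mathbb E\,q(\xi(T))$ and constraint $\zeta\le0$. By Itô's formula, the identity $\xi_n=(1+\eta)z+\zeta$ persists as long as

$$f_n(t,\xi,v')=(1+\eta)\alpha+z\phi+\rho\beta^{\mathsf T}+\gamma,\qquad\sigma_n(t,\xi,v')=(1+\eta)\beta+z\rho. \tag{24}$$

The auxiliary control is $(a,b)\in[-\delta/2,\delta/2]^2$. We put $\gamma=a$ and define the other coefficients as follows:

(i) if $z(t)\ge-\delta$, then $v'=w(t,\xi,\eta,a+bz)$, $\phi=b$ and $\rho=0$,

(ii) if $z(t)<-\delta$, then $v'=u(t)$, and $\rho$ and $\phi$ are solved from (24).

Whenever a coefficient is solved from (24), $\eta$ is replaced by a smooth bounded function equal to $\eta$ on $[-\delta,\delta]$. All coefficients are then smooth, and (24) holds in the tube $|\xi-x(t)|,|\eta|\le\delta$.

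The auxiliary constraint has index one. The control $(0,0)$ has trajectory $(x,0,0)$ and is verifiable with a constant feedback. Solve (7) and (8) for it. The components belonging to $\zeta$ vanish. Denote the others by $(\psi,\psi_\eta)$, $(k,k_\eta)$ and $\tilde P$, the last being a matrix of order $n+1$. Define

$$\lambda=\begin{cases}-\partial_aH(t,x,w(t,x,0,a),\psi,k)\big|_{a=0},&z\ge-\delta,\\ \psi_\eta/z,&z<-\delta,\end{cases}\qquad P=J^{\mathsf T}\tilde PJ,\quad J=\begin{bmatrix}I\\ e^{\mathsf T}/z\end{bmatrix}. \tag{25}$$

When $z=0$, the last row of $J$ is replaced by zero.

**Theorem 3.** *Assume that $u$ is optimal and regular, and define $\lambda$ and $P$ by (25). Then:*

(i) *$\lambda$ agrees a.e. with a nonnegative right-continuous supermartingale on $]0,T]$ that vanishes at $T$. In its decomposition (17), the stochastic integral is a local martingale on every $[s,T]$, $s>0$, and $\mu$ is carried by $\Theta$.*

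(ii) *With $\bar\psi=\psi+\lambda e$ and $\bar k=k+e\ell$, inequality (20) holds for all $v\in U$, a.e. on $\{z<0\}$.*

(iii) *For every control $v$, inequality (20) holds with the value $v(t)$ a.e. on the set where $z(t)=0$ and $\sigma_n(t,\cdot,v(t))\equiv0$.*

**Proof.** Fix a control $v$ and a positive integer $j$. Add an isolated value $*$ to the auxiliary control set, acting as follows.

- Where $z\le-1/j$, put $v'=v(t)$ and $\gamma=0$, and solve (24) for $\rho$ and $\phi$.
- On the set described in (iii), put $v'=v(t)$, $\phi=0$ and $\rho=0$, and solve (24) for $\gamma$. This is possible because $\beta=0$ a.e. on $\{z=0\}$, by the occupation times formula.
- Elsewhere, let $*$ act as $(0,0)$.

The coefficients remain smooth, and the adjoints do not depend on $v$ or $j$.

An auxiliary spike variation defines a control $v'$ of (1) with the same cost. On paths that stay in the tube and satisfy $\zeta\le0$, we have $\xi_n=(1+\eta)z+\zeta\le0$. By (4), the tube is left with probability $O(\varepsilon^2)$. Lemma 2 for the original problem thus shows that $(0,0)$ is stationary. Hence Theorem 1 applies to the auxiliary problem.

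For an auxiliary control value $\tilde v$, let $h(t,\tilde v)$ be the auxiliary increment (9), and let $\gamma(t,\tilde v)$ be the value of $\gamma$ at the state $(x(t),0,0)$. By (25),

$$h(t,(a,0))=-\lambda a+O\big(a^2(1+|k|+|\tilde P|)\big).$$

Let $G$ be a progressive set. Let $\chi$ be a progressive process with finitely many values and with $\int_0^t\chi\,ds\le0$ for all $t$. Given $\kappa_0>0$, choose a progressive process $\theta$ with finitely many values such that

$$\chi-2\kappa_0\le\theta+1_G\gamma(t,\tilde v)\le\chi-\kappa_0.$$

For small $a>0$, the three pairs $(1_G,\tilde v)$, $(\theta^+/a,(a,0))$ and $(\theta^-/a,(-a,0))$ form a feasible direction. Apply Theorem 1, let $a\to0$, and then let $\kappa_0\to0$. We obtain

$$\mathbb E\int_0^T1_G\big(h(t,\tilde v)+\lambda\gamma(t,\tilde v)\big)dt\ge\mathbb E\int_0^T\lambda\chi\,dt. \tag{26}$$

First take $G$ empty. Extend $\lambda$ by zero beyond $T$, and put

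$$\lambda^\varepsilon(t)=\varepsilon^{-1}\,\mathbb E\Big[\int_t^{t+\varepsilon}\lambda\,ds\ \Big|\ \mathcal F_t\Big].$$

Choose $\chi=1_B(1_{[t,t+\varepsilon[}-1_{[s,s+\varepsilon[})$ with $s\le t$ and $B\in\mathcal F_s$. Then (26) shows that $\lambda^\varepsilon$ is a supermartingale. It is nonnegative because it vanishes at $T$. Its mean is continuous, so it has a right-continuous version. Moreover,

$$\lambda^{2\varepsilon}(t)=\tfrac12\big(\lambda^\varepsilon(t)+\mathbb E[\lambda^\varepsilon(t+\varepsilon)\mid\mathcal F_t]\big)\le\lambda^\varepsilon(t),$$

and $\lambda^\varepsilon\to\lambda$ in $L^2(dt\times d\mathbb P)$. An increasing limit of nonnegative right-continuous supermartingales is right-continuous [15]. The limit along $\varepsilon=2^{-i}$ is therefore the required version of $\lambda$. It is integrable for $t>0$, since $t\,\mathbb E\lambda(t)\le\mathbb E\int_0^T\lambda\,ds$.

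Next take $\chi=0$ in (26). By separability, a.e.,

$$h(t,\tilde v)+\lambda\gamma(t,\tilde v)\ge0\qquad\text{for all }\tilde v. \tag{27}$$

On $\{z\ge-\delta\}$ we have $h(t,(0,b))=h(t,(bz,0))+\psi_\eta b$. Differentiation at $b=0$ gives $\psi_\eta=\lambda z$. Elsewhere this equality is part of (25). By right-continuity and the final conditions, it holds on all of $]0,T]$. Hence

$$d\psi_\eta=(\lambda\alpha+\ell\beta^{\mathsf T})\,dt-z\,d\mu+(\lambda\beta+z\ell)\,dW, \tag{28}$$

and so $k_\eta=\lambda\beta+z\ell$. Whenever (24) holds, these two identities give

$$H(t,\xi,v',\psi,k)+\psi_\eta\phi+k_\eta\rho^{\mathsf T}+\lambda\gamma=H(t,\xi,v',\bar\psi,\bar k)-(1+\eta)(\lambda\alpha+\ell\beta^{\mathsf T}). \tag{29}$$

In the first two cases of the definition of $*$, the increment of the diffusion of $(\xi,\eta)$ is $J\Delta\sigma$. By (29), inequality (27) for $\tilde v=*$ is then (20). This proves (iii). Letting $j\to\infty$ and using constant controls from a countable dense subset of $U$ proves (ii).

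It remains to locate $\mu$. By (7), the drift of $\psi_\eta$ is minus the $\eta$-derivative of (29), taken for the control $(0,0)$ at $\xi=x(t)$, $\eta=0$. On $\{z<0\}$, conclusion (ii) and the estimate $\Delta\sigma(t,v')=O(|\eta|)$ give

$$H(t,x,v',\bar\psi,\bar k)\ge H(t,x,u,\bar\psi,\bar k)-O(\eta^2).$$

The left-hand side is differentiable in $\eta$, so its derivative at zero vanishes. The drift of $\psi_\eta$ on $\{z<0\}$ is therefore $\lambda\alpha+\ell\beta^{\mathsf T}$. Comparison with (28) yields $z\,d\mu=0$. □

## 8. Example 2: An Optimal Control with No Second Adjoint

We show that viability and the inward condition alone do not yield Peng's inequality, however the second adjoint is defined. Let $T=1$, $U=[-1,1]\times[-2,0]$ and $q(x)=x_2$. With $s=u_1\cos x_1$ and a constant $c>0$, consider

$$dx_1=s^3\,dW,\qquad\dot x_2=-u_2-c(1-t)^2s^4,\qquad\dot x_3=x_1+u_2.$$

The diffusion vanishes at $x_1=\pm\pi/2$, so $|x_1|\le\pi/2$ for every control. The term $x_1$ in the last equation can thus be cut off to make all coefficients smooth and bounded. The value $u_2=-2$ gives viability and the inward condition.

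For an admissible control, put

$$N=\int_0^1x_1\,dt=\int_0^1(1-t)s^3\,dW.$$

Then $\mathbb EN=0$ and $|N|\le2$. The inequalities $x_3(1)\le0$ and $u_2\le0$ give $-\int_0^1u_2\,dt\ge N^+$. By the Jensen, Burkholder–Davis–Gundy and Doob inequalities,

$$\mathbb E\int_0^1(1-t)^2s^4dt\le\mathbb E\Big(\int_0^1(1-t)^2s^6dt\Big)^{2/3}\le C\,\mathbb E|N|^{4/3}\le2^{4/3}C\,\mathbb EN^+,$$

where $C$ is an absolute constant. If $2^{4/3}Cc\le1$, then $Q(u)\ge0$, and $u=0$ is optimal.

Suppose that (20) holds at some $t<1$ with arbitrary finite $\bar\psi$, $\bar k$ and $P$, where the cost multiplier $\bar\psi_2$ and the constraint multiplier $\bar\psi_3$ are nonnegative. Adding the inequalities for $v=(\pm v_1,0)$ gives

$$-2c(1-t)^2\bar\psi_2\,v_1^4+P_{11}v_1^6\ge0,\qquad|v_1|\le1.$$

Hence $\bar\psi_2=0$. The value $v=(0,-2)$ then gives $\bar\psi_3=0$. Thus (20) cannot hold with nontrivial multipliers, and the feedback assumptions of Theorems 2 and 3 cannot simply be omitted.

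## 9. Connections with Some Classical Results

Adjoint equations along feedbacks appear in deterministic control in [12] and, earlier, in [17]. In Theorem 2 the feedback has no effect on the first adjoint equation, provided that $w$ is continuous in $\xi$ and that $\partial_\xi f$ and $\partial_\xi\sigma$ are continuous in the control. To see this, write $\bar H(\xi,v)=H(t,\xi,v,\bar\psi,\bar k)$. Since $\Delta\sigma(t,w(t,\xi))=O(|\xi-x|)$, inequality (20) implies

$$\bar H(\xi,w(t,\xi))\ge\bar H(x,u)+\partial_\xi\bar H(x,u)^{\mathsf T}(\xi-x)-o(|\xi-x|).$$

The gradient of the left-hand side at $x$ is therefore $\partial_\xi\bar H(x,u)$. By (3) and $\sigma_n\equiv0$, this gradient is also the coefficient of $dt$ in (7). Hence $\bar\psi$ solves the classical equation (21) with $\lambda_0=1$. The departure from Peng's principle lies in the second adjoint, and Example 1b shows that it is unavoidable.

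The process $\lambda$ corresponds to the nonincreasing multiplier of indirect adjoining [2,3], and (25) extends its expression on a boundary arc. For an inward spike at $\tau_1$ and an outward spike at $\tau_2\ge\tau_1$, with weights $1/|\Delta f_n|$, the two-spike condition gives

$$\frac{\Delta\mathcal H(\tau_1,v_1)}{\Delta f_n(\tau_1,v_1)}\le\mathbb E\Big[\frac{\Delta\mathcal H(\tau_2,v_2)}{\Delta f_n(\tau_2,v_2)}\ \Big|\ \mathcal F_{\tau_1}\Big].$$

This is the stochastic counterpart of the ratio inequality in Theorem 2 of [12]. The passage from inequalities at stopping times to a multiplier is related to the theorems that place a martingale between two processes, used for markets with transaction costs [18,19].

Finally, the class of verifiable controls used here is not an extension of the class in [12]. We allow touch points, tangential junctions and infinitely many boundary intervals, but we require (3) at all times. Theorem 3 removes that requirement away from the boundary and asks for two-sided adjustment near it. Controls that reach the boundary while saturated, with $f_n$ depending on the state, are in general covered by neither theorem.
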